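# The Optimal Accuracy of One-Pass Leverage Classifiers

Claude

*Autonomous unpublished manuscript*

*Abstract:* A leverage classifier fits the linear support vector machine (SVM) to a small weighted subsample. With $n$ out of $N$ training points, the existing theory gives an error of order $n^{-1/2}$, and optimal subsampling probabilities improve only the constant. We determine, up to logarithmic factors, how close such a classifier can come to the full-sample SVM when the data are read once with room for $n$ points. The budget $n$ ranges from a power of $\log N$ to nearly $\sqrt N$. For $p$ bounded covariates with continuous class densities, the minimax error is $N^{-2/3}n^{-1/6-1/(2p)}$, and no one-pass procedure of any kind does better. When the Hessian is Hölder continuous of order $1/2$, the optimal error of a leverage classifier is $(Nn)^{-2/3}+N^{-3/4}n^{-1/(2p)}$ at each distribution. Both rates are attained by calibrated subsamples selected in linear time. The classifier has the Bahadur representation and the limiting covariance of the full-sample SVM, also for heavy-tailed covariates.

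*Keywords and phrases:* Bahadur representation; Calibration; Minimax rate; Optimal subsampling; Support vector machine.

## 1. Introduction

Let $\mathcal D_N=\{(X_j,Y_j)\}_{j=1}^N$ be independent and identically distributed, with covariates $X_j\in\mathbb R^p$ and labels $Y_j\in\{1,-1\}$. The linear SVM (Cortes and Vapnik, 1995) is a standard classifier for such data, and Koo et al. (2008) established the large-sample behavior of its coefficients. When $N$ is large, one would like to train it on a small part of the data.

Han et al. (2025) proposed the leverage classifier for this purpose, following work on logistic and quantile regression (Wang et al., 2018; Wang and Ma, 2021). It draws $n$ points with probabilities computed from a pilot fit and minimizes an inverse-probability-weighted hinge loss. Their main theorems give a Bahadur representation and a normal limit at rate $n^{-1/2}$, together with probabilities that minimize the limiting variance.

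Later work improves subsampling in several ways. Stratification lowers the variance but keeps the rate (Wang et al., 2026). A one-step correction gives the rate $n^{-1}+N^{-1/2}$ for smooth losses (Su and Wang, 2024). Zhao and Tang (2026) use subgradient control variates to approximate Gibbs posteriors with nonsmooth losses. If the output need not be a subsample, full-sample efficiency is available from stochastic approximation (Polyak and Juditsky, 1992; Frostig et al., 2015) and from smoothed Newton steps (Chen et al., 2019; Wang et al., 2019), under smoothness conditions. These results do not say how the best possible distance to the full-sample SVM depends on the number of points kept.

The closest results concern the median of a randomly ordered stream. Munro and Paterson (1980) compute it exactly with memory about $\sqrt N$. Guha and McGregor (2009) show that memory $n$ forces a rank error of about $(N/n^2)^{1/3}$, which is $(Nn)^{-2/3}$ on the quantile scale. McGregor and Valiant (2012) attain rank error $N^{1/3+o(1)}$ with very little memory. For the SVM, Andoni et al. (2020) and Li et al. (2023) bound the memory needed to approximate the objective on worst-case streams.

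This paper finds the optimal accuracy for every fixed $p$. There are three contributions.

1. We construct a leverage classifier within $N^{-2/3}n^{-1/6-1/(2p)}$ of the full-sample SVM, up to logarithms. Under a smoothness condition a second version reaches $(Nn)^{-2/3}+N^{-3/4}n^{-1/(2p)}$.
2. The Bahadur representation and the normal limit then hold at rate $N^{-1/2}$ instead of $n^{-1/2}$, even when $n$ is a power of $\log N$.
3. We prove matching lower bounds. They cover all ways of selecting and weighting points in one pass, and two of them cover all one-pass estimators.

The exponent $2/3$ goes back to the work on the median. To our knowledge, the dimension-dependent rates and their lower bounds are new.

Section 2 describes the classifier, Section 3 states the theory, and Section 4 concludes. The proofs are in the Supplementary Material that follows the references.

## 2. Support vector machine and leverage classifier

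### 2.1 Support vector machine

Put $d=p+1$, $Z=Y(1,X^\top)^\top$ and $\beta=(\beta_0,\beta_1^\top)^\top\in\mathbb R^d$. Let $e_0,\dots,e_p$ be the coordinate vectors, $J=\mathrm{diag}(0,I_p)$, and $B(b,h)$ the closed Euclidean ball. The full-sample SVM is any
$$
\widehat\beta\in\arg\min_\beta\Big\{\frac1N\sum_{j=1}^N[1-Z_j^\top\beta]_++\frac\lambda2\|\beta_1\|^2\Big\}.
$$
Let $\beta^\dagger$ minimize $\mathbb E[1-Z^\top\beta]_+$. The score and its part from class $y$ are
$$
g_\beta(z)=-z\,\mathbb I(z^\top\beta\le1),\qquad g^y_\beta(z)=g_\beta(z)\,\mathbb I(z_0=y).
$$
Write $S(\beta)=\mathbb Eg_\beta(Z)$, and let $\mathbb P_{1:t}$ denote the average over the first $t$ observations. Then $G_t(\beta)=\mathbb P_{1:t}g_\beta+\lambda J\beta$ is a subgradient of the SVM objective for those observations.

Let $f_y$ be the density of $X$ in class $y$. For $\beta_1\ne0$, define the surface integral along the margin
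$$
\mu^y_\beta(\varphi)=\frac{\Pr(Y=y)}{\|\beta_1\|}\int_{\{x:\ y(\beta_0+x^\top\beta_1)=1\}}\varphi(y,yx)\,f_y(x)\,d\mathcal H^{p-1}(x),
$$
and let $\mu_\beta=\mu_\beta^{1}+\mu_\beta^{-1}$. The Hessian of Koo et al. (2008) is $H(\beta)=\mu_\beta(zz^\top)$. Its part from class $y$ is $H^y(\beta)=\mu^y_\beta(zz^\top)$.

### 2.2 Leverage classifier

Throughout, $\ell=\log N$. A *one-pass procedure with budget $n$* knows $N$ and reads the observations in order. Between observations it holds at most $n$ of them exactly, together with at most $n\ell^2$ further bits. It may use a random seed independent of the data.

Such a procedure is a *one-pass leverage classifier* if it ends by fitting an SVM to points it holds, with any nonnegative weights and penalty. Its error is the largest distance from a solution of that SVM to $\widehat\beta$. The two-step classifier of Han et al. (2025) can be run in this way, with the first observations as the pilot and weighted reservoir sampling for the second step.

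Our classifier tracks the full-sample score on shrinking windows, samples near the margin, and calibrates the weights to the tracked score. It has four ingredients.

*Blocks and windows.* Let
$$
\delta=n^{-1/p},\qquad s_k=16^k\lfloor n/2\rfloor,\qquad h_k=\ell^2s_k^{-1/2},
$$
and let $K$ be the first index with $s_K\ge\ell^2N^{4/3}n^{-2/3}$. Put $t_k=\lceil Ns_k/(N+s_k)\rceil$ for $k<K$, and $t_K=N$. Block $k\ge1$ consists of observations $t_{k-1}+1,\dots,t_k$. It has size $m_k$ and average $\mathbb P_k$.

Given a center $b_k$, the windows are $W_k=B(b_k,h_k)$ and $W_k^+=B(b_k,4h_k)$. Call $z$ *uncertain* for $B(b,h)$ if $|1-z^\top b|\le h\|z\|$. For any other $z$, the score $g_\beta(z)$ is constant in $\beta$ on that ball.

*Grids.* Since $z^\top(ye_0)=1$ in class $y$, the function $\beta\mapsto g_\beta^y$ is constant on open rays from $ye_0$. A $p$-dimensional grid therefore suffices for each class. Take the disc of radius $3h_k$ centered at $b_k$ and orthogonal to $b_k-ye_0$. Let $\mathcal V_k^y$ be a cubic lattice of mesh $\delta h_k/\sqrt p$ in this disc. It has $O(n)$ nodes.

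Suppose $h_k\le\|b_k-ye_0\|/2$. Each $\beta\in W_k$ equals $ye_0+c(v-ye_0)$ with $c\in[1/2,3/2]$ and $v$ in the disc, $\|v-b_k\|\le2h_k$. Replacing $v$ by its nearest node defines a point $\pi_k^y\beta$ with
$$
\|\pi_k^y\beta-\beta\|\le\delta h_k .
$$
Tables indexed by $\mathcal V_k^y$ are extended to be constant along the rays.

*Increments.* Version I estimates a change in the score by $D_k^y(\beta,\beta')=\mathbb P_k(g_\beta^y-g_{\beta'}^y)$. Version II uses $D_k^y(\beta,\beta')=\widehat H_k^y(\beta-\beta')$. The columns of $\widehat H_k^y$ are
$$
h_i^{-1}\,\mathbb P_i\big(g^y_{b_i+h_ie_a}-g^y_{b_i}\big),\qquad a=0,\dots,p,
$$
where $i=\min(k,k_*)$ and $k_*$ is the first index with $s_{k_*}\ge N$.

*Descent.* Descent along a map $\Psi$ means $\lceil\ell^3\rceil$ iterations of $\beta\leftarrow\beta-\Psi(\beta)/\ell$.

**Algorithm 1 (Calibrated leverage classifier).**

**Step 1.** Keep the first $t_0$ observations as the pilot, and let $b_0$ be their SVM solution. Set $A_0^y(v)=\mathbb P_{1:t_0}g_v^y$ for $v\in\mathcal V_0^y$.

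**Step 2.** For $k=1,\dots,K$, obtain $b_k$ by descent from $b_{k-1}$ along
$$
\widehat G_{k-1}(\beta)=\sum_yA_{k-1}^y(\pi_{k-1}^y\beta)+\lambda J\beta .
$$
Read block $k$ and set, for $v\in\mathcal V_k^y$,
$$
A_k^y(v)=\frac{t_{k-1}}{t_k}\Big\{A_{k-1}^y(\pi_{k-1}^yv)+D_k^y(v,\pi_{k-1}^yv)\Big\}+\frac{m_k}{t_k}\,\mathbb P_kg_v^y. \tag{2.1}
$$
Discard the old tables. In block $K$, keep the points that are uncertain for $W_K^+$.

**Step 3.** Obtain a reference point $\check\beta$ by descent from $b_K$ along
$$
\widehat G_K(\beta)=\sum_y\big\{A_K^y(\pi_K^y\beta)+D_K^y(\beta,\pi_K^y\beta)\big\}+\lambda J\beta .
$$

**Step 4.** The subsample $\mathcal S$ consists of the points kept from block $K$, with weights $w_i=1/m_K$, and the *anchors*. These are the pilot points with $1-Z_i^\top b_K>4h_K\|Z_i\|$. Give the anchors nonnegative weights such that
$$
\sum_{i\in\mathcal S}w_i\,g_{\check\beta}(Z_i)+\lambda J\check\beta=\widehat G_K(\check\beta). \tag{2.2}
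$$

**Step 5.** Return any minimizer $\widetilde\beta$ of $\sum_{i\in\mathcal S}w_i[1-Z_i^\top\beta]_++\frac\lambda2\|\beta_1\|^2$.

The algorithm fails if a step is undefined or the budget is exceeded.

Several of its ideas have earlier sources. Summing the points that are far from the margin is the device of Portnoy and Koenker (1997). Equation (2.2) is calibration in the sense of Deville and Särndal (1992). Recursion (2.1) is a multilevel control variate (cf. Giles, 2008). Refining a summary with the ever shorter remainder of the stream is in the spirit of McGregor and Valiant (2012).

## 3. Theoretical properties and optimal leverage classifier

### 3.1 Approximation error and asymptotic normality

The dimension $p$ is fixed. Let $\kappa\ge1$ and $\mathcal B=B(\beta^\dagger,1/\kappa)$.

**Assumption 1.** The densities $f_1$ and $f_{-1}$ are continuous, and $\mathbb E\|Z\|^2\le\kappa$.

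**Assumption 2.** $\|\beta^\dagger\|\le\kappa$. For $\beta\in\mathcal B$, $\|\beta_1\|\ge1/\kappa$ and $H(\beta)\succeq\kappa^{-1}I$.

**Assumption 3.** For some $q\in[3,\infty)$, $\mu_\beta(\|z\|^q)\le\kappa$ on $\mathcal B$. We write $q=\infty$ if this holds with exponent 3 and $\|Z\|\le\kappa$ almost surely.

**Assumption 4** (Version II only). $\|H^y(\beta)-H^y(\beta')\|\le\kappa\|\beta-\beta'\|^{1/2}$ on $\mathcal B$, for $y=\pm1$.

Let $\mathcal P(\kappa,q)$ be the class of distributions satisfying Assumptions 1–3, and put $\gamma=1/(q-1)\in[0,1/2]$.

Assumption 2 is the usual nondegeneracy condition. Han et al. (2025) require fourth moments of $X$, whereas we require second moments of $X$ and third moments along the margin. In general neither requirement implies the other. Polar coordinates show that Assumption 3 holds, for some $\kappa$, if the densities have a bounded, radially decreasing envelope with a finite moment of order $q-1$. Thus Gaussian mixtures allow every finite $q$, and mixtures of $t_3$ laws allow every $q<4$.

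In all results, $N$ is sufficiently large and
$$
\ell^{10}\le n\le\sqrt N/\ell^{10},\qquad 0\le\lambda\le N^{-1/2}. \tag{3.1}
$$

**Theorem 1 (Approximation error).** *Suppose Assumptions 1–3 hold, and also Assumption 4 for Version II. There is $C=C(p,\kappa,q)$ such that, with probability at least $1-C/\ell$, Algorithm 1 succeeds with budget $n$ and every solution in Step 5 satisfies*
$$
\|\widetilde\beta-\widehat\beta\|\le C\ell^6\Big\{N^{-2/3}n^{-\frac16-\frac1{2p}}+N^{-2/3}n^{\gamma-\frac23}\Big\}\qquad\text{(Version I)},
$$
$$
\|\widetilde\beta-\widehat\beta\|\le C\ell^6\Big\{N^{-3/4}n^{-\frac1{2p}}+N^{-2/3}n^{\gamma-\frac23}\Big\}\qquad\text{(Version II)}.
$$
*In Version II, moreover, $\|\check\beta-\widehat\beta\|\le C\ell^4\{N^{-3/4}n^{-1/(2p)}+N^{\gamma/2-1}\}$. Apart from two SVM fits on at most $n$ points and the $d$ linear equations (2.2) in nonnegative unknowns, the algorithm uses $O(N)$ operations.*

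In Version I the first term dominates when $\gamma\le\frac12-\frac1{2p}$. This covers bounded covariates for every $p$, and $q\ge5$ for $p\ge2$. It also covers $t_3$ covariates with $p=8$, a setting simulated by Han et al. (2025) that lies outside their theory.

**Theorem 2 (Bahadur representation and asymptotic normality).** *Under the conditions of Theorem 1, suppose $\lambda=o(N^{-1/2})$, and let $\xi_j=\mathbb I(Z_j^\top\beta^\dagger\le1)$. Then*
$$
\sqrt N(\widetilde\beta-\beta^\dagger)=H(\beta^\dagger)^{-1}\frac1{\sqrt N}\sum_{j=1}^N\xi_jZ_j+o_P(1).
$$
*The left side converges in distribution to $\mathcal N\big(0,\,H(\beta^\dagger)^{-1}\,\mathbb E[\xi_1Z_1Z_1^\top]\,H(\beta^\dagger)^{-1}\big)$.*

The variance of order $1/n$ that A- and L-optimal probabilities minimize is absent from this limit.

### 3.2 Optimal leverage classifier

The next theorem shows that, for bounded covariates, no term in the two bounds on $\widetilde\beta$ can be improved by more than logarithmic factors.

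**Theorem 3 (Lower bounds).** *Fix $P_0\in\mathcal P(\kappa,\infty)$. There is $c>0$, depending only on $P_0$ and $\kappa$, such that the following hold under (3.1).*

*(a) For every one-pass procedure with budget $n$ and output $\bar\beta$, there is $P\in\mathcal P(2\kappa,\infty)$ under which*
$$
\Pr\Big(\|\bar\beta-\widehat\beta\|\ge c\,\ell^{-3}N^{-2/3}n^{-\frac16-\frac1{2p}}\Big)\ge c .
$$

*(b) Under $P_0$ itself, every such procedure satisfies*
$$
\Pr\Big(\|\bar\beta-\widehat\beta\|\ge c\,\ell^{-2}N^{-3/4}n^{-\frac1{2p}}\Big)\ge c .
$$

*(c) Under $P_0$ itself, every one-pass leverage classifier with budget $n$ has error at least $c(Nn)^{-2/3}$ with probability at least $1/2$.*

Such $P_0$ exist for every $p$. Take $X=YV$, with $Y$ a uniform sign independent of $V$. Let $V$ have a smooth, compactly supported density that is symmetric in the first $p-1$ coordinates and positive at $(0,\dots,0,1)$, with $\mathbb E[V_p\mathbb I(V_p\le1)]=0$. Then $\beta^\dagger=e_p$, and Assumptions 1–4 hold for large $\kappa$.

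For bounded covariates, Theorems 1 and 3 give the following optimal errors, up to powers of $\ell$.

| Setting | Any one-pass procedure | One-pass leverage classifiers |
|---|---|---|
| Assumptions 1–3, worst case | $N^{-2/3}n^{-1/6-1/(2p)}$ | $N^{-2/3}n^{-1/6-1/(2p)}$ |
| Assumptions 1–4, each distribution | $N^{-3/4}n^{-1/(2p)}$ | $(Nn)^{-2/3}+N^{-3/4}n^{-1/(2p)}$ |

In the worst case, requiring the output to be a weighted subsample costs nothing. For smooth distributions it has a polynomial cost exactly when $n$ is polynomially smaller than $N^{p/(8p-6)}$.

The exponent $1/(2p)$ is the one familiar from half-space discrepancy. Our proof borrows the finite differences used in that subject (Alexander, 1990; Chazelle et al., 1995). Splitting the stream into a summarized part and a short remainder follows Guha and McGregor (2009).

## 4. Conclusion

Calibration to a tracked score replaces the $n^{-1/2}$ error of the leverage classifier by errors that are optimal for one pass, up to logarithms. The results are asymptotic. We have not optimized the logarithmic factors or the tuning, and we report no numerical experiments. We do not treat Hölder exponents below $1/2$ beyond the worst-case rate, nor growing $p$, several passes, or kernel SVMs.

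# Supplementary Material

Constants $c,C$ may change from line to line. They depend only on $(p,\kappa,q)$, and in Appendix D also on $P_0$. Note that $\|Z\|\ge1$, so Assumption 3 bounds all lower moments along the margin and gives $H\preceq\kappa I$ on $\mathcal B$.

## Appendix A: Useful lemmas

Besides the Bernstein, Chernoff and Vapnik–Chervonenkis inequalities, we use three published results.

**(F1)** (Talagrand's inequality; Vershynin, 2018, Theorem 5.2.16.) If $\Phi$ is a convex $L$-Lipschitz function of independent uniform signs, then $\Pr(|\Phi-\mathbb E\Phi|>t)\le Ce^{-ct^2/L^2}$, with absolute constants.

**(F2)** (Tropp, 2012, Corollary 5.2.) Let $M_i$ be independent positive semidefinite $m\times m$ matrices with $\|M_i\|\le R$ and $\|\sum\mathbb EM_i\|\le u$. Then $\Pr(\|\sum M_i\|\ge e^2u)\le me^{-u/R}$.

**(F3)** (Zhai, 2018, Theorem 1.1.) A sum of $m$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $R$ is within $W_2$ distance $5\sqrt dR(1+\log m)$ of the centered Gaussian with the same covariance.

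Put $\rho_0=1/(4\kappa\sqrt d)$.

**Lemma S.1.** *For $\beta,\beta'\in\mathcal B$, let $\beta^{(s)}=\beta+s(\beta'-\beta)$. For $\varphi\ge0$,*
$$
\mathbb E\big[\varphi(Z)\,\mathbb I\{Y=y,\ Z^\top\beta^{(s)}=1\text{ for some }s\in[0,1]\}\big]=\int_0^1\mu^y_{\beta^{(s)}}\big(\varphi(z)|z^\top(\beta'-\beta)|\big)\,ds. \tag{S.1}
$$
*Consequently,*
$$
\mathbb E(g^y_{\beta'}-g^y_\beta)=\int_0^1H^y(\beta^{(s)})\,ds\,(\beta'-\beta),\qquad \mathbb E\|g_{\beta'}-g_\beta\|^2\le\kappa\|\beta'-\beta\|. \tag{S.2}
$$
*If $\|b-\beta^\dagger\|\le2\rho_0$, $h\le\rho_0$ and $0\le u\le q-1$ (with $u\le2$ if $q=\infty$), then*
$$
\mathbb E\big[\|Z\|^u\,\mathbb I\{Z\text{ is uncertain for }B(b,h)\}\big]\le Ch. \tag{S.3}
$$

*Proof.* Within class $y$, let $s(x)$ solve $z^\top\beta^{(s)}=1$. Implicit differentiation gives $\|\nabla s(x)\|=\|\beta_1^{(s)}\|/|z^\top(\beta'-\beta)|$, so (S.1) is the coarea formula.

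Almost surely, $g_{\beta'}-g_\beta$ equals $z\,\mathrm{sgn}\{z^\top(\beta'-\beta)\}$ on the crossing event in (S.1) and vanishes off it. This gives (S.2).

An uncertain $z$ has a coordinate with $|z_a|\ge\|z\|/\sqrt d$. Hence $z^\top\beta=1$ somewhere on the segment with endpoints $b\pm\sqrt dhe_a$. Apply (S.1) to these $d$ segments to get (S.3). $\square$

**Lemma S.2.** *Let $\mathbb P$ be the average over $m\le N$ i.i.d. observations from $P$. Fix $b$ and $h$ with $\|b-\beta^\dagger\|\le\rho_0$ and $h\le\rho_0$. With probability at least $1-C\ell^{-2}$, for both $y$ and all $\beta,\beta'\in B(b,h)$,*
$$
\|(\mathbb P-P)(g^y_\beta-g^y_{\beta'})\|\le C\Big\{\sqrt{\frac{\ell\|\beta-\beta'\|}m}+\frac{\ell^2(1+mh)^\gamma}m\Big\}. \tag{S.4}
$$
*In particular,*
$$
\|(\mathbb P-P)(g_\beta-g_{\beta'})\|\le\frac{\|\beta-\beta'\|}{2\kappa}+\frac{C\ell^2(1+mh)^\gamma}m. \tag{S.5}
$$

*Proof.* Only points that are uncertain for $B(b,h)$ contribute. Let $\tau=\kappa\ell(1+mh)^\gamma$, and truncate the scores at $\|z\|\le\tau$. For $q=\infty$ this changes nothing. For $q<\infty$, (S.3) shows that an uncertain sample point exceeds $\tau$ with probability at most $Cmh\tau^{1-q}\le C\ell^{-2}$. It also shows that the means change by at most $Ch\tau^{2-q}\le C\tau/m$.

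Take a $1/N$-net of $B(b,h)$ with at most $CN^d$ points. By (S.2), Bernstein's inequality and a union bound, the truncated scores satisfy (S.4) for all pairs of net points, except with probability $C/N$.

By (S.3) and Bernstein's inequality, with the same probability each net point $v$ has at most $C\ell$ sample points uncertain for $B(v,1/N)$. Moving a parameter to its nearest net point therefore changes the truncated sample mean by at most $C\ell\tau/m$, and its expectation by at most $C/N$. This proves (S.4). The arithmetic–geometric mean inequality gives (S.5). $\square$

Call a map $\Psi$ *$\eta$-accurate about $\beta^\circ$* on a set if, for each $\beta$ in the set, there is a symmetric $\bar H$ with $\kappa^{-1}I\preceq\bar H\preceq2\kappa I$ and
$$
\|\Psi(\beta)-\bar H(\beta-\beta^\circ)\|\le\eta+\|\beta-\beta^\circ\|/(2\kappa).
$$

**Lemma S.3.** *(i) If a subgradient of a convex function on $\mathbb R^d$ is $\eta$-accurate about $\beta^\circ$ on $B(\beta^\circ,3\kappa\eta)$, with $\eta>0$, then the function has minimizers, and all lie in that ball.*

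*(ii) Let $\Psi$ be $\eta$-accurate about $\beta^\circ$ on $B(\beta^\circ,R)$, where $2\kappa\eta\le R\le1$. Descent started in this ball stays in it and ends within $2\kappa\eta+1/N$ of $\beta^\circ$.*

*Proof.* On the boundary of the ball in (i), the subgradient has positive inner product with $\beta-\beta^\circ$. By convexity, the function increases strictly along each ray beyond the boundary.

In (ii), one step takes a distance $x$ from $\beta^\circ$ to at most $\{1-1/(2\kappa\ell)\}x+\eta/\ell$. Iterate this bound. $\square$

**Lemma S.4.** *For a sample of size $m$ with $\ell^7\le m\le N$, with probability at least $1-C\ell^{-2}$,*
$$
\sup_{\|\beta-\beta^\dagger\|\le\ell^{-2}}\|(\mathbb P-P)g_\beta\|\le C\ell m^{-1/2}, \tag{S.6}
$$
*and all its SVM solutions are within $C\ell m^{-1/2}$ of $\beta^\dagger$. With the same probability, $\|G_N(\widehat\beta)\|\le C\ell^3N^{\gamma/2-1}$.*

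*Proof.* Chebyshev's inequality at $\beta^\dagger$ and Lemma S.2 with $h=\ell^{-2}$ give (S.6). Since $S(\beta^\dagger)=0$, (S.2) shows that $\mathbb Pg_\beta+\lambda J\beta$ is $C\ell m^{-1/2}$-accurate about $\beta^\dagger$ on $B(\beta^\dagger,\ell^{-2})$. Lemma S.3(i) localizes the solutions.

For each unit vector $e$, monotonicity of subgradients gives $e^\top G_N(\widehat\beta+e/N)\ge0$. Taking $e$ opposite to $G_N(\widehat\beta)$ yields
$$
\|G_N(\widehat\beta)\|\le\|G_N(\widehat\beta+e/N)-G_N(\widehat\beta)\|.
$$
Bound the right side by (S.2) and by (S.5) on $B(\beta^\dagger,\ell^2N^{-1/2})$. $\square$

**Lemma S.5.** *With probability at least $1-C/\ell$, the pilot points with $1-Z_i^\top\beta^\dagger>\|Z_i\|/\ell$ positively span $\mathbb R^d$.*

*Proof.* Let $e$ be a unit vector and $\xi=\mathbb I(Z^\top\beta^\dagger\le1)$. Apply (S.1) to the segment from $\beta^\dagger$ to $(1+\kappa^{-2})\beta^\dagger$. Its crossing event $\mathcal C$ is contained in $\{\xi=1\}$, and
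$$
\mathbb E[(Z^\top e)^2\mathbb I_{\mathcal C}]\ge c,\qquad \mathbb E[\|Z\|^3\mathbb I_{\mathcal C}]\le C .
$$
By Cauchy–Schwarz, $\mathbb E[\xi|Z^\top e|]\ge c$. Since $\mathbb E[\xi Z]=0$, also $\mathbb E[\xi(Z^\top e)_+]\ge c$. Assumption 1 then gives $\Pr(\xi=1,\ Z^\top e>0)\ge c$.

By (S.3), each set $\{z:z^\top e>0,\ 1-z^\top\beta^\dagger>\|z\|/\ell\}$ has probability at least $c$. These sets form a class of VC dimension at most $d$, so the pilot meets all of them except with probability $Ce^{-ct_0}$. No closed half-space through the origin then contains all the stated points, so their cone is $\mathbb R^d$. $\square$

## Appendix B: Proof of Theorem 1

**Step 1: the schedule.** Put $\nu_k=t_k^2s_k^{-3/2}$. The definitions and (3.1) give $K\le C\ell$ and
$$
t_k\le s_k,\qquad t_k\asymp\min(s_k,N),\qquad m_k\asymp t_k^2/s_k,\qquad m_kh_k\asymp\ell^2\nu_k .
$$
Since $\nu_k\asymp\min(s_k^{1/2},N^2s_k^{-3/2})$, we have $\nu_K\asymp n/\ell^3$, $\min_k\nu_k\ge c\ell^5$ and $\sum_k\nu_k\le C\sqrt N$.

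Define
$$
\omega(s,t)=\ell^3\big\{\delta^{1/2}s^{1/4}t^{-1}+s^{1-3\gamma/2}t^{2\gamma-2}\big\},
$$
which increases with $s$. Let $\omega_k=\omega(s_k,t_k)$ in Version I and $\omega_k=\omega(t_k,t_k)$ in Version II. We have
$$
t\,\omega(s,t)=\ell^3\{\delta^{1/2}s^{1/4}+(s/t)^{1-2\gamma}s^{\gamma/2}\},\qquad \omega(s_k,t_k)\le2\ell^3(s_k\nu_k)^{-1/2}.
$$
It follows that
$$
t_i\omega_i\le Ct_k\omega_k\quad(i\le k),\qquad \ell\,\omega(s_k,t_k)=o(h_k)\ \text{ uniformly in }k. \tag{S.7}
$$

**Step 2: the good event.** We apply the following results.

- Lemma S.5.
- Lemma S.4, to the first $t_k$ observations for $k\le K$ and to the last $N-t_k$ observations for $k<K$.
- Lemma S.2, to the first $t_k$ observations on $B(\beta^\dagger,5\ell^2t_k^{-1/2})$.
- Lemma S.2, to block $k$ on $W_k^+$. This is done conditionally on the earlier blocks, whenever $\|b_k-\beta^\dagger\|\le\rho_0$.

All conclusions hold together with probability at least $1-C/\ell$. We work on this event.

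For $k<K$ and $t=t_k$, the difference $\mathbb P_{1:t}-\mathbb P_{1:N}$ is $(N-t)/N$ times the difference between the averages before and after $t$. By (S.6) and $1/t_k-1/N\le1/s_k$,
$$
\|G_{t_k}(\widehat\beta)\|\le\|G_N(\widehat\beta)\|+C\ell s_k^{-1/2}=o(h_k). \tag{S.8}
$$

**Step 3: induction.** Let $E_k=\max_y\max_{v\in\mathcal V_k^y}\|A_k^y(v)-\mathbb P_{1:t_k}g_v^y\|$. We show that
$$
\|b_k-\widehat\beta\|\le h_k/10,\qquad E_k\le C\ell\omega_k\qquad(k\le K). \tag{S.9}
$$
For $k=0$ this follows from Lemma S.4 and $E_0=0$.

Let $k\ge1$, and suppose the first bound holds through index $k$. Because $h_{k-1}=4h_k$, every $v\in\mathcal V_k^y$ lies in $W_{k-1}$, and $\pi_{k-1}^yv\in W_k^+$. Also $W_k^+$ lies in the balls used in Step 2 for $t_{k-1}$ and $t_k$.

Take $\beta,\beta'\in W_k^+$ with $\|\beta-\beta'\|\le4\delta h_k$, and $t\in\{t_{k-1},t_k\}$. Inequality (S.4) gives
$$
\|(\mathbb P_{1:t}-P)(g_\beta^y-g_{\beta'}^y)\|\le C\omega(t_k,t_k),\qquad
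\|(\mathbb P_k-P)(g_\beta^y-g_{\beta'}^y)\|\le C\omega(s_k,t_k).
$$
We claim that in both versions
$$
\|D_k^y(\beta,\beta')-\mathbb P_{1:t}(g_\beta^y-g_{\beta'}^y)\|\le C\omega_k. \tag{S.10}
$$
For Version I this is immediate. For Version II, let $i=\min(k,k_*)$, so that $m_i\asymp s_i\asymp t_k$ and $W_k^+\subset B(b_i,5h_i)$. Assumption 4, (S.2) and (S.4) give
$$
\sup_{\beta\in W_k^+}\|\widehat H_k^y-H^y(\beta)\|\le Ch_i^{1/2}+C\ell^2(m_ih_i)^{-1/2}\le C\ell t_k^{-1/4}.
$$
Multiplying by $4\delta h_k$ gives at most $C\ell^3\delta t_k^{-3/4}\le C\omega_k$, which proves (S.10).

Subtract $\mathbb P_{1:t_k}g_v^y$ from (2.1). Since $A^y_{k-1}$ and $g^y$ are both constant along rays, (S.10) yields
$$
t_kE_k\le t_{k-1}(E_{k-1}+C\omega_k).
$$
Summing over $k$ and using (S.7) gives $E_k\le C\ell\omega_k$.

It remains to advance the center, for $0\le k<K$. By (S.2) and (S.5), $G_{t_k}$ is $\{\|G_{t_k}(\widehat\beta)\|+C\omega_k\}$-accurate about $\widehat\beta$ on $W_k$. By (S.2) and (S.4), on $W_k$,
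$$
\|\widehat G_k-G_{t_k}\|\le2E_k+C\delta h_k+C\omega_k .
$$
So, by (S.7) and (S.8), $\widehat G_k$ is $o(h_k)$-accurate about $\widehat\beta$ on $B(\widehat\beta,h_k/2)\subset W_k$. Lemma S.3(ii) gives $\|b_{k+1}-\widehat\beta\|=o(h_k)$, which is at most $h_{k+1}/10$. This proves (S.9).

**Step 4: the reference point.** By (S.9) and (S.10), $\|\widehat G_K-G_N\|\le C\ell\omega_K$ on $W_K$. Lemma S.4 gives $\|G_N(\widehat\beta)\|\le C\omega_K$. Thus $\widehat G_K$ is $C\ell\omega_K$-accurate about $\widehat\beta$, and Lemma S.3(ii) gives
$$
\|\check\beta-\widehat\beta\|+\|\widehat G_K(\check\beta)\|\le C\ell\omega_K. \tag{S.11}
$$

**Step 5: the subsample SVM.** We have $W_K^+\subset B(\beta^\dagger,1/\ell)$, so the points in Lemma S.5 are anchors. Hence (2.2) has a nonnegative solution.

The scores of the anchors, and of the discarded points of block $K$, are constant on $W_K^+$. On this ball the objective in Step 5 of the algorithm therefore has the subgradient
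$$
\widehat G_K(\check\beta)+\mathbb P_K(g_\beta-g_{\check\beta})+\lambda J(\beta-\check\beta).
$$
By (S.2), (S.5) and (S.11), it is $\eta$-accurate about $\check\beta$, with
$$
\eta=C\ell\omega_K+C\ell^3s_K^{1-3\gamma/2}N^{2\gamma-2}=o(h_K).
$$
Lemma S.3(i) and (S.11) give $\|\widetilde\beta-\widehat\beta\|\le C\eta$ for every solution.

Now substitute $s_K\asymp\ell^2N^{4/3}n^{-2/3}$. The second term of $\eta$ is at most $C\ell^5N^{-2/3}n^{\gamma-2/3}$, and
$$
\omega(s_K,N)\le C\ell^5N^{-2/3}\{n^{-1/6-1/(2p)}+n^{\gamma-2/3}\},\qquad
\omega(N,N)=\ell^3\{N^{-3/4}n^{-1/(2p)}+N^{\gamma/2-1}\}.
$$
Since $N^{\gamma/2-1}\le N^{-2/3}n^{\gamma-2/3}$ for $n\le\sqrt N$, all the stated error bounds follow.

**Step 6: resources.** By (S.3), block $k$ has conditionally at most $C\ell^2\nu_k$ uncertain points in expectation. By Markov's inequality, except with probability $C/\ell$, block $K$ has at most $n/2$ of them and all blocks together have at most $\ell^3\sqrt N$. The pilot has at most $n/2$ points.

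An uncertain point updates $O(n)$ running sums. Any other point updates one sum for its class. The pilot table costs $O(n^2)$ operations, and the descents cost $O(n\ell^4)$. The total is $O(N)$ by (3.1).

Except with probability $\kappa/N$, we have $\max_j\|Z_j\|\le N$. Round the centers, the table entries and the summands of the running sums to multiples of $N^{-4}$. They then occupy $O(n\ell)$ bits. The tables and increments change by $O(N^{-2})$, which is absorbed in $\omega_k\ge1/N$. $\square$

## Appendix C: Proof of Theorem 2

Theorem 1 gives $\widetilde\beta-\widehat\beta=o_P(N^{-1/2})$, so it suffices to treat $\widehat\beta$.

The matrix $H$ is continuous on $\mathcal B$. Indeed, the surface integrals with a continuous cutoff at $\|z\|\asymp R$ are continuous in $\beta$ by Assumption 1. The remainder is uniformly $O(1/R)$ by Assumption 3.

Lemma S.4, (S.2), and (S.4) on $B(\beta^\dagger,\ell^2N^{-1/2})$ now give
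$$
\{H(\beta^\dagger)+o_P(1)\}(\widehat\beta-\beta^\dagger)=-G_N(\beta^\dagger)+O_P(\ell^3N^{-3/4}).
$$
Here $-G_N(\beta^\dagger)=N^{-1}\sum_j\xi_jZ_j+o(N^{-1/2})$. The summands have mean $-S(\beta^\dagger)=0$ and finite variance, so the central limit theorem completes the proof. $\square$

## Appendix D: Proof of Theorem 3

Here $\beta^\dagger$ and $\mathcal B$ refer to $P_0$, and $\gamma=0$.

### Step 1: the last observations add a Gaussian shift

Each $H^y(\beta^\dagger)$ annihilates $\beta^\dagger-ye_0\neq0$, while their sum is positive definite. So neither vanishes, and each class has positive density at some point of its margin. By continuity, for a small $\theta\in(0,1/4]$,
$$
P_0=\theta Q_1+\theta Q_2+(1-2\theta)Q_3,
$$
where all three laws have continuous, compactly supported class densities. We choose them, and a small fixed ball $\mathcal B_0=B(\beta^\dagger,r_0)$, as follows.

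- $Q_1$ charges both classes, so $Z$ has a nonsingular covariance under it. Its support satisfies $z^\top\beta\le1-c$ for all $\beta\in\mathcal B_0$.
- $Q_2$ charges only class $1$. Its density is bounded below on a fixed ball, and the margin of every $\beta\in\mathcal B_0$ meets the concentric ball of half the radius.

Give each observation a *type* 1, 2 or 3 according to its component. Everything in this step also applies to the random distribution of Step 3, which changes only $Q_2$.

Let $N^{2/3}\le r\le N/2$, and put $h=\sqrt r/N$. Let $\mathcal T$ be the set of type-1 indices among the last $r$ observations. Define
$$
\Xi=\frac1N\sum_{j\in\mathcal T}(Z_j-\mathbb E_{Q_1}Z),\qquad F(\beta)=G_N(\beta)+\Xi .
$$
On $\mathcal B_0$, the function $F$ does not depend on the values $Z_{\mathcal T}=(Z_j)_{j\in\mathcal T}$.

With probability $1-o(1)$ we have $|\mathcal T|\asymp r$. By (F3), we can couple $\Xi$ with a Gaussian vector $\Gamma$ so that $\mathbb E\|\Xi-\Gamma\|^2\le C\ell^2/N^2$. Given the types, the pair $(Z_{\mathcal T},\Gamma)$ is independent of everything else. When $|\mathcal T|\asymp r$, the density of $\Gamma$ is at most $Ch^{-d}$ everywhere, and at least $c(A)h^{-d}$ on $B(0,Ah)$ for each fixed $A$.

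Put $\eta=C\ell^3/N$. By (S.2), (S.5) and Lemma S.4, with probability $1-o(1)$,
$$
c_1\|\beta-\beta'\|-\eta\le\|F(\beta)-F(\beta')\|\le C_1\|\beta-\beta'\|+\eta\qquad(\beta,\beta'\in\mathcal B_0), \tag{S.12}
$$
$$
\|\widehat\beta-\beta^\dagger\|\le r_0/4,\qquad\|F(\widehat\beta)-\Xi\|\le\eta,\qquad\|\Xi-\Gamma\|\le\eta. \tag{S.13}
$$
Let $\mathcal L=N^{-1}\mathbb Z^d\cap B(\beta^\dagger,r_0/2)$, and let $b$ minimize $\|F\|$ over $\mathcal L$, with a fixed rule for ties. Apply Chebyshev's inequality to $\Xi$ and compare $b$ with the lattice point nearest to $\widehat\beta$. With probability at least $0.99$,
$$
\|F(b)\|\le Ch,\qquad\|\widehat\beta-b\|\le Ch. \tag{S.14}
$$

### Step 2: proof of (c)

Take $r=\lceil(Nn)^{2/3}\rceil$ and $\rho=c_2/r$. Then $rh\asymp n$ and $\eta=o(\rho)$.

Suppose all solutions of the subsample SVM lie within $\rho$ of $\widehat\beta$. Fix the slope of one solution and move its intercept to an endpoint of the interval of optimal intercepts. The objective is piecewise linear in the intercept, so this endpoint is a kink. Some retained point therefore lies on the margin of a solution, and it satisfies $|1-Z_j^\top\widehat\beta|\le\kappa\rho$.

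On (S.14), that point is of one of two kinds. Either it is among the at most $n$ points held after observation $N-r$, or it is one of the last $r$ points, outside $\mathcal T$, with $|1-Z_j^\top b|\le Ch$. By (S.3), Bernstein's inequality and a union bound over $\mathcal L$, there are at most $Cn$ points of the second kind with probability $1-o(1)$. Both lists are determined without $Z_{\mathcal T}$.

Thus $\widehat\beta$ lies in the intersection of $B(b,Ch)$ with a union of $Cn$ slabs of width $C\rho$. This set is covered by $Cn(h/\rho)^{d-1}$ balls of radius $\rho$. By (S.12) and (S.13), $\Gamma$ lies in a set of volume at most $Cnh^{d-1}\rho$ that is determined without $(Z_{\mathcal T},\Gamma)$. This has probability at most $Cn\rho/h\le Cc_2$. Choosing $c_2$ small proves (c).

### Step 3: hidden signs for (a) and (b)

Put $n_*=n\ell^3$, and from now on let $\delta=n_*^{-1/p}$ and $\Delta=\delta h$. Draw independent points $U_{i,1},U_{i,-1}$ from the covariate law of $Q_2$, and independent uniform signs $\varepsilon_i$, for $i\le M$.

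For (b), take $r=\lfloor N/2\rfloor$, $M=N$ and $\sigma=0$. If observation $j$ has type 2, give it the label $j$ and the covariate $U_{j,\varepsilon_j}$. The data then have law $P_0$. Let $\mathcal I$ be the set of labels among the first $N-r$ observations.

For (a), take $r=M=\lceil(Nn\ell^5)^{2/3}\rceil$ and $\sigma=\Delta/(8\kappa)$. An observation $j$ of type 2 receives an independent uniform label $i\le M$ and the covariate $U_{i,\varepsilon_i}+\sigma\zeta_j$. Here the $\zeta_j$ are independent, with a fixed smooth density supported in the unit ball. Given $(U,\varepsilon)$, the data are i.i.d. from a random distribution $P$. Let $\mathcal I$ be the set of labels that do not occur among the last $r$ observations.

Put $\alpha=\sqrt{\Delta/M}$. In both cases (3.1) gives
$$
Mh\ge c\ell^2n_*,\qquad M\Delta\ge c\ell^2,\qquad\eta=o(\alpha),\qquad\alpha\le h. \tag{S.15}
$$
Moreover, $\alpha\ge c\ell^{-3}N^{-2/3}n^{-1/6-1/(2p)}$ in (a), and $\alpha\ge c\ell^{-2}N^{-3/4}n^{-1/(2p)}$ in (b). By Chernoff's inequality, with probability $1-o(1)$ we have $|\mathcal I|\asymp M$, and each label in $\mathcal I$ is used $\asymp N/M$ times. In (a) this uses $N/M\ge c\ell^3$.

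We check that, in (a), $P\in\mathcal P(2\kappa,\infty)$ with probability $1-o(1)$. Its class densities are continuous and $\|Z\|\le\kappa+\sigma$.

Let $\varphi$ be $\|z\|^3$ or an entry of $zz^\top$. The type-2 contribution to $\mu_\beta(\varphi)$ is an average of $M$ independent terms. Each is bounded by $C/\sigma$, is nonzero with probability at most $C\sigma$, and is Lipschitz in $\beta\in\mathcal B$ with a constant polynomial in $N$. Bernstein's inequality on a net bounds the deviation from the mean by $C\sqrt{\ell/(M\sigma)}=o(1)$, uniformly on $\mathcal B$.

The mean corresponds to a mollification of $Q_2$, whose density converges uniformly to that of $Q_2$. So $\mu_\beta(\varphi)$ under $P$ converges in probability, uniformly on $\mathcal B$, to its value under $P_0$. By the law of large numbers, the score of $P$ at $\beta^\dagger$ tends to zero and its second moment converges. Lemma S.3(i) shows that the minimizer for $P$ tends to $\beta^\dagger$, and the claim follows.

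Let $\mathcal G$ be generated by the seed and all the variables above, except $(Z_{\mathcal T},\Gamma)$ and $\varepsilon=(\varepsilon_i)_{i\in\mathcal I}$. Given $\mathcal G$, the entries of $\varepsilon$ are independent uniform signs. They determine $F$ and the first $N-r$ observations, and they do not affect the last $r$.

### Step 4: the score depends on the signs in $n_*$ directions

Define the finite difference in the intercept
$$
\nabla_\Delta u(\beta)=\sum_{a=0}^{p+1}(-1)^a\binom{p+1}a u(\beta+a\Delta e_0).
$$
Applied to $\mathbb I(\beta_0+x^\top\beta_1\le1)$, it gives $\Lambda_x(\beta)=\Lambda\{(\beta_0+x^\top\beta_1-1)/\Delta\}$, where
$$
\Lambda(s)=\sum_{a=0}^p(-1)^a\binom pa\,\mathbb I(-1<s+a\le0).
$$
The function $\Lambda$ is bounded, vanishes outside $(-p-1,0]$, and equals 1 on $(-1,0]$. Its Fourier transform satisfies $|\widehat\Lambda(u)|^2\le|1-e^{\mathrm iu}|^{2p}\le C|u|^{p-1}$.

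If $F_0$ is the intercept coordinate of $F$, then $\nabla_\Delta F_0$ is a $\mathcal G$-measurable function minus
$$
V=\sum_{i\in\mathcal I}\varepsilon_iv_i,\qquad v_i=\frac1{2N}\sum_{j\text{ with label }i}\big(\Lambda_{U_{i,1}+\sigma\zeta_j}-\Lambda_{U_{i,-1}+\sigma\zeta_j}\big).
$$
For $b\in\mathcal L$, let $\mathcal Q_b$ be the cube of side $h$ centered at $b$. Function norms below refer to the uniform probability measure on $\mathcal Q_b$.

**Lemma S.6.** *With probability $1-o(1)$, for all $b\in\mathcal L$ and all real vectors $w=(w_i)$,*
$$
\sum_i\|v_i\|_2^2\ge c\alpha^2,\qquad\sup_{\mathcal Q_b}\sum_iv_i^2\le C\alpha^2,\qquad\Big\|\sum_iw_iv_i\Big\|_2\le C\alpha n_*^{-1/2}\|w\|. \tag{S.16}
$$

*Proof.* Condition on types and labels with the counts stated in Step 3. The $v_i$ are then independent and $|v_i|\le C/M$. Each $\Lambda_x$ is supported on a fraction at most $C\delta$ of the cube, so $\|v_i\|_2^2\le R:=C\delta/M^2$. For fixed $b$ we show that each bound fails with probability at most $N^Ce^{-c\ell^2}$. A union bound over $\mathcal L$ then finishes the proof.

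*First bound.* Fix $\beta$. With probability at least $c\Delta$,
$$
\beta_0+U_{i,1}^\top\beta_1-1\in[-2\Delta/3,-\Delta/3]\quad\text{and}\quad|\beta_0+U_{i,-1}^\top\beta_1-1|>(p+2)\Delta .
$$
Since $\sigma\|\beta_1\|\le\Delta/4$, this forces $v_i(\beta)\ge c/M$. Hence $\mathbb E\sum_i\|v_i\|_2^2\ge c\alpha^2$. Chernoff's inequality gives the first bound, with failure probability $e^{-cMh}$.

*Second bound.* We have $v_i(\beta)=0$ unless one of $U_{i,\pm1}$ is within $C\Delta$ of the margin of $\beta$. Apply Chernoff's inequality on a $\Delta$-net, using $M\Delta\ge c\ell^2$. For every $\beta\in\mathcal Q_b$, at most $CM\Delta$ indices qualify, which gives the second bound.

*Third bound.* For $\varphi\in C_c(\mathbb R^p)$, let $T\varphi(\beta)=\int\varphi(x)\Lambda_x(\beta)\,dx$. Its Fourier transform in $\beta_0$ has modulus $\Delta|\widehat\Lambda(\Delta u)|\,|\widehat\varphi(-u\beta_1)|$.

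Some slope coordinate is bounded away from zero on $\mathcal Q_b$. Fix it, and integrate $|T\varphi|^2$ over all real values of the other $p$ coordinates of $\beta$. Apply Plancherel's identity in $\beta_0$ and change variables to $-u\beta_1$. The Jacobian is at least $c|u|^{p-1}$, so the integral is at most $C\Delta^{p+1}\|\varphi\|_{L^2(\mathbb R^p)}^2$. Integrating over the fixed coordinate and dividing by $h^{p+1}$ gives
$$
\|T\|^2\le C\Delta^{p+1}/h^p=C\Delta/n_* .
$$
The points $U_{i,\pm1}+\sigma\zeta_j$ have bounded densities. By Jensen's inequality and duality, for $\|\phi\|_2=1$,
$$
\sum_i\mathbb E\langle v_i,\phi\rangle^2\le\frac CM\int\langle\Lambda_x,\phi\rangle^2dx\le\frac{C\alpha^2}{n_*}.
$$
Let $\Pi$ be the orthogonal projection onto functions constant on $N^{2d}$ congruent subcubes. Apply (F2) to the matrices $\Pi v_i\otimes\Pi v_i$. Since $\alpha^2/(n_*R)\ge cMh/n_*\ge c\ell^2$, their sum has norm at most $C\alpha^2/n_*$, except with probability $N^{2d}e^{-c\ell^2}$.

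Finally, $\Lambda_x$ jumps only across $p+2$ hyperplanes, and these meet a fraction at most $CN^{-2}$ of the subcubes. Hence $\sum_i\|v_i-\Pi v_i\|_2^2\le C/(MN^2)\le C\alpha^2/n_*$. The third bound follows. $\square$

Condition on $\mathcal G$ such that (S.16) holds. For fixed $b$ and fixed $u\in L^2(\mathcal Q_b)$, the norm $\|V-u\|_2$ is a convex function of $\varepsilon$ with Lipschitz constant $C\alpha n_*^{-1/2}$. Its second moment is at least $c\alpha^2$. By (F1), its variance is at most $C\alpha^2/n_*$, so its mean is at least $c\alpha$. Applying (F1) again gives
$$
\Pr(\|V-u\|_2\le c\alpha\mid\mathcal G)\le Ce^{-cn_*}. \tag{S.17}
$$
Similarly, $\mathbb E(\|V\|_4^4\mid\mathcal G)\le C\alpha^4$. The inequality $\|\cdot\|_4^2\le\|\cdot\|_2\|\cdot\|_\infty$ and (S.16) show that $\|V\|_4$ has Lipschitz constant $C\alpha n_*^{-1/4}$. By (F1) and a union bound, with probability $1-o(1)$,
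$$
\|V\|_4\le C\alpha\quad\text{for all }b\in\mathcal L. \tag{S.18}
$$

### Step 5: two datasets with the same memory

Let $\mathfrak m$ consist of $b$ and the state of the procedure after observation $N-r$. Given $\mathcal G$, each stored point is one of at most $2N$ candidates. So $\mathfrak m$ is a function of $\varepsilon$ with at most $e^{2n\ell^2}$ values.

Draw $\varepsilon'$ as a conditionally independent copy of $\varepsilon$ given $(\mathcal G,\mathfrak m)$, independently of $(Z_{\mathcal T},\Gamma)$. Build a second dataset from $\varepsilon'$ and the same $\mathcal G$ and $Z_{\mathcal T}$, and mark its quantities with primes.

The two datasets have the same law. They share $b$, the state after observation $N-r$, and the last $r$ observations. The procedure therefore returns the same $\bar\beta$ on both.

For each value of $\mathfrak m$, apply (S.17) with $u=V'$ and average over $\varepsilon'$. Summing over the values of $\mathfrak m$ gives
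$$
\Pr(\|V-V'\|_2\le c\alpha\mid\mathcal G)\le Ce^{2n\ell^2-cn\ell^3}=o(1).
$$
By (S.18), also $\|V-V'\|_4\le C\alpha$ with probability $1-o(1)$. On these events, the Paley–Zygmund inequality shows that $|V-V'|\ge c\alpha$ on a fixed fraction of $\mathcal Q_b$.

Now $V'-V=\nabla_\Delta(F_0-F_0')$, so at each such point one of the $p+2$ terms of the difference is large. Hence there is a set $E\subset B(b,Ch)$ with
$$
\mathrm{vol}(E)\ge ch^d,\qquad\|F(\beta)-F'(\beta)\|\ge c_3\alpha\quad(\beta\in E). \tag{S.19}
$$

### Step 6: the two solutions differ

With probability at least $0.9$, the following hold together: (S.19), (S.12) for both $F$ and $F'$, the first bound in (S.14), and $|\mathcal T|\asymp r$. This event is determined by $(\mathcal G,\varepsilon,\varepsilon')$. Condition on these variables.

Let $\rho=c_4\alpha$, and take a maximal $\rho$-separated set $\{\beta^{[i]}\}$ in $E$. It has at least $c(h/\rho)^d$ points. By (S.12) and $\eta=o(\rho)$, the balls $B(F(\beta^{[i]}),c_1\rho/4)$ are disjoint and lie in $B(0,Ch)$. Their total volume is at least $ch^d$. So $\Gamma$ falls in one of them with probability at least $c$.

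Now remove the event of probability $o(1)$ on which (S.13) fails for either dataset. With probability at least $c$, some $i$ satisfies $\|\Xi-F(\beta^{[i]})\|\le c_1\rho/2$. Then (S.12), (S.13) and (S.19) give
$$
\|\widehat\beta-\beta^{[i]}\|\le\frac{c_1\rho/2+2\eta}{c_1}\le\rho,\qquad
\|\widehat\beta'-\beta^{[i]}\|\ge\frac{c_3\alpha-c_1\rho/2-2\eta}{C_1}\ge4\rho,
$$
provided $c_4$ is small.

Thus $\|\widehat\beta-\widehat\beta'\|\ge3\rho$, and the common output $\bar\beta$ is farther than $\rho$ from at least one of them. Since the two datasets have the same law,
$$
\Pr(\|\bar\beta-\widehat\beta\|>c_4\alpha)\ge c .
$$
With the lower bounds on $\alpha$ in Step 3, this proves (b). In case (a) the probability is an average over the random $P$, which belongs to $\mathcal P(2\kappa,\infty)$ with probability $1-o(1)$. Some member of that class therefore satisfies the bound, which proves (a). $\square$
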